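# The Arc Structure of Optimal Controls for Weakly Singular Hammerstein Integral Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider scalar control problems for nonlinear Hammerstein equations with analytic data. The kernels include the Abel kernels of all orders in (0,1) and the boundary Green's function of the one-dimensional heat equation. Without control cost, and under a strict condition of Kelley type, every stationary control consists of finitely many bang and singular arcs on each compact subinterval of (0,T). The condition is automatic for tracking functionals if the coefficient of the control does not vanish. For the heat kernel the control is then continuous on (0,T). With positive control cost and a pure state constraint we obtain locally finitely many boundary arcs and a continuous multiplier density, provided that near the contact set the control bounds are inactive and the coefficient of the control does not vanish.

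**AMS subject classification.** 49K21, 49K30, 49N60, 35R35.

**Keywords.** Optimal control, weakly singular Hammerstein integral equations, singular arcs, state constraints, chattering, unique continuation.

## 1. Introduction

An optimal control is usually pictured as a finite succession of arcs, on each of which a fixed set of constraints is active. Shooting methods presuppose this structure (see e.g. ARONNA, BONNANS and MARTINON [3]). It can fail even for polynomial data: junction points may accumulate at a singular arc (FULLER [13]) or at a state constraint (ROBBINS [20]). Theorems excluding such chattering, like that of SUSSMANN [23] for analytic systems in the plane, depend on the low dimension of the state space.

Weakly singular integral equations have an infinite-dimensional memory and contain one-dimensional parabolic boundary control problems. ALT, SONTAG and TRÖLTZSCH [2] proved quadratic convergence of an SQP method for this class; see CASAS and MATEOS [8] for the recent theory. Both papers need a positive control cost and exclude state constraints. The optimality system then consists of smoothing operators and a Lipschitz projection.

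Outside this setting, necessary conditions were derived by LIN and YONG [17], GASIMOV and MAHMUDOV [15] and MOON [19], and for regular kernels by BONNANS, DE LA VEGA and DUPUIS [4]. Switching points are known to be isolated in [0,T) for the linear heat equation with a terminal functional (DHAMO and TRÖLTZSCH [10], TRÖLTZSCH and WACHSMUTH [24]), because the adjoint state is analytic in time. For an integral functional this argument is not available. The adjoint equation is driven by the state and inherits the singularities of the control.

In this paper we exclude chattering in the interior of the time interval, for analytic data and the kernels specified in (A3) below. Theorem 6.2 treats problems without control cost under a strict Kelley condition and describes the junctions. It applies, for instance, to tracking an analytic surface temperature under the Stefan–Boltzmann law, with no assumption on the solution (Corollary 6.3). Theorem 6.4 treats a pure state constraint with positive control cost, where near the contact set the control bounds are inactive and the coefficient of the control is nonzero.

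At zeros of finite order we compare the switching function with solutions of the fractional obstacle problem, using the theory of CAFFARELLI, SALSA and SILVESTRE [5]. For the obstacle problem itself, the closest results are those of LEWY [16], DEIFT, KRIECHERBAUER and MCLAUGHLIN [9] and FOCARDI and SPADARO [12] on analytic obstacles, and the separation of phases due to ALLEN, LINDGREN and PETROSYAN [1].

In our case the "obstacle" depends nonlinearly on the unknown control and is not analytic. The main difficulty is therefore to handle zeros of infinite order. We do this in Section 5 by a positivity argument, reminiscent of Landau's theorem on Mellin transforms of nonnegative functions. It is combined with a kernel estimate of the kind used by SAWYER [21] and SEO [22], and with a Newton-type iteration on shrinking discs.

## 2. The Optimal Control Problem

We study the problem

$$\text{(P)}\qquad \text{Minimize } \int_0^T\varphi(t,x(t),u(t))\,dt$$

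subject to $x\in C[0,T]$, $u\in L_\infty(0,T)$,

$$x(t)=\int_0^tk(t-\zeta)\,b(\zeta,x(\zeta),u(\zeta))\,d\zeta,\qquad |u(t)|\le1. \tag{2.1}$$

All functions are real-valued, and we assume:

**(A1)** $\varphi=\varphi_1(t,x)+\varphi_2(t,x)u+\lambda u^2$ and $b=b_1(t,x)+b_2(t,x)u$, where $\lambda\ge0$.

**(A2)** The functions $\varphi_i,b_i$ are real analytic on $(0,T)\times\mathbb R$. They and their first $x$-derivatives are continuous on $[0,T]\times\mathbb R$.

**(A3)** For some $\beta\in(0,1)$ and $w\in L_\infty(0,\infty)$, with $w=0$ if $\beta>1/2$,

$$k(t)=\frac{t^{\beta-1}}{\Gamma(\beta)}+k_1(t),\qquad k_1(t)=t\int_0^\infty e^{-\xi t}w(\xi)\,d\xi .$$

The function $k_1$ is holomorphic for $\operatorname{Re}t>0$, and

$$|k_1(t)|\le c|t|/\operatorname{Re}t,\qquad |k_1^{(j)}(t)|\le c_jt^{-j}\quad(t>0). \tag{2.2}$$

**Remark:** The case $w=0$ describes Caputo equations of order $\beta$. Consider next

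$$\theta_t=\theta_{yy}\ \ (0<y<1),\qquad \theta_y(t,0)=0,\qquad \theta_y(t,1)=b(t,\theta(t,1),u(t)),\qquad \theta(0,\cdot)=0. \tag{2.3}$$

Then $x=\theta(\cdot,1)$ solves (2.1) with $k(t)=1+2\sum_{n\ge1}e^{-n^2\pi^2t}$. Here (A3) holds with $\beta=1/2$ and $w(\xi)=1+2\lfloor\sqrt\xi/\pi\rfloor-2\sqrt\xi/\pi$. ◇

We put

$$(Kg)(t)=\int_0^tk(t-\zeta)g(\zeta)\,d\zeta,\qquad (K^\star g)(t)=\int_t^Tk(\zeta-t)g(\zeta)\,d\zeta .$$

The corresponding operators with $k_1=0$ are denoted by $I_+$ and $I_-$.

Let $\lambda=0$ for the time being, and let $H=\varphi+pb$. An admissible control is *stationary* if there is $p\in C[0,T]$ with

$$p=K^\star H_x,\qquad u=-\operatorname{sgn}H_u\ \text{ a.e. on }\{H_u\ne0\}. \tag{2.4}$$

These are the usual first order necessary conditions (cf. [2], [17]). A *bang arc* is an interval on which $H_u\neq0$, and a *singular arc* is one on which $H_u=0$. We say that the *strict Kelley condition* holds at a zero $t_0$ of $H_u$ if one of the following is true:

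**(K1)** $b_2H_{xu}>0$ at $t_0$. In this case we put $s=\beta/2$.

**(K2)** $\varphi_2=\varphi_0(t)b_2$ with an analytic function $\varphi_0$, and $b_2^2(\varphi_{1,xx}+p\,b_{1,xx})>0$ at $t_0$. In this case we put $s=\beta$.

To cover state constraints as well, we work with a more general local system.

**(S)** $z=(x,p)=(Kg_1,K^\star g_2)$ with $g=(g_1,g_2)\in L_\infty(0,T)^2$. Near $t_0\in(0,T)$,

$$|u|\le1,\qquad u=-\operatorname{sgn}\sigma\ \text{ a.e. on }\{\sigma\ne0\},\qquad g_1=B_0+B_1u,$$

and one of the following alternatives holds:

- **(S1)** $g_2=C_0+C_1u$, $\ \sigma=\Sigma(t,z)$, and $\gamma:=\Sigma_xB_1=\Sigma_pC_1$. We put $s=\beta/2$ and $A=I_++I_-$.
- **(S2)** $g_2=C_0+C_2|\sigma|$, $\ \sigma=p+\varphi_0(t)$, and $\gamma:=B_1(C_{0,x}+C_{2,x}|\sigma|)$. We put $s=\beta$, $A=I_-I_+$ and $C_1=0$.

Here $B_i,C_i,\Sigma$ are analytic functions of $(t,z)$ near $(t_0,z(t_0))$, and $\varphi_0$ is analytic. We require $\sigma(t_0)=0$ and $\gamma(t_0)>0$.

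Under (K1), the system (2.1), (2.4) is of type (S1) with $\Sigma=H_u$. Under (K2) we may suppose $b_2>0$ at $t_0$, replacing $u$ by $-u$ if necessary. With $\sigma=p+\varphi_0$ we then have $H_u=b_2\sigma$ and $H_x=\varphi_{1,x}+pb_{1,x}-b_{2,x}|\sigma|$, which is of type (S2).

The form of (S) is preserved when $u$, $p$ and $\sigma$ all change sign. If $\sigma\ge0$ near $t_0$, we always include $C_2|\sigma|$ in $C_0$. In Sections 3–5 and in the Appendix, time is shifted so that $t_0=0$. By $c$ we denote generic positive constants.

## 3. Reduction to an obstacle problem

We use pointwise classes in the manner of CALDERÓN and ZYGMUND [7]. Let $f=(f_\tau)$ be a family of functions, bounded in $L_1$ and indexed by a base point $\tau$ near $0$. A single function is regarded as a constant family. For $\ell,\theta\ge0$ we write $f\in\mathcal T_\ell(\theta)$ if there are polynomials $q_\tau$, with bounded degrees and coefficients, such that

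$$|f_\tau(t)-q_\tau(t)|\le c\,(|\tau|+|t-\tau|)^\ell\,|t-\tau|^\theta \tag{3.1}$$

for all $\tau$ and almost all $t$ in a neighbourhood of $0$. We write $f\equiv_\theta\tilde f$ if $f-\tilde f\in\mathcal T_\ell(\theta)$. A superscript $\tau$ indicates evaluation at $(\tau,z(\tau))$.

By Lemma 7.1, for all $0<\beta'<\beta$ and $0<\vartheta<1$,

$$K,K^\star,I_\pm:\mathcal T_\ell(\theta)\to\mathcal T_\ell(\theta+\beta'),\qquad K-I_+,\ K^\star-I_-:\mathcal T_\ell(\theta)\to\mathcal T_\ell(\theta+\vartheta). \tag{3.2}$$

Let $z\in\mathcal T_\ell(\beta')$ and let $F$ be smooth. Then

$$F(t,z)=F(t,q_\tau)+F_z^\tau(z-q_\tau)+O(|t-\tau|^{\beta'}|z-q_\tau|),$$

and the first term is smooth in $t$. Hence

$$F(\cdot,z)\equiv_{2\beta'}F_z^\tau z . \tag{3.3}$$

Let $\chi$ be a smooth cut-off function with small support, equal to $1$ near $0$. The operators $I_\pm$ have the symbols $(\pm i\xi)^{-\beta}$, and their kernels are smooth away from the origin. Thus, for bounded $f$,

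$$(-\Delta)^s(\chi Af)-c_0f\quad\text{is smooth near }0, \tag{3.4}$$

where $c_0=2\cos(\pi\beta/2)$ in case (S1) and $c_0=1$ in case (S2).

**Lemma 3.1** *There is $\eta>0$, depending only on $\beta$, with the following property. Assume (S). Suppose either that $\ell=0$ and $\mu:=u$, or that $\sigma\ge0$ near $0$ and $\mu:=u+1=O(|t|^\ell)$. Then $z\in\mathcal T_\ell(0)$, and for some polynomial $q$*

$$(-\Delta)^s(\chi\sigma)=c_0\gamma\mu+q+O(|t|^{\ell+\eta}). \tag{3.5}$$

*Proof.* Fix $\beta'<\beta<\vartheta<\min(2\beta',1)$ with $\beta'+\vartheta>2\beta$. We set $\mu=0$ outside a small neighbourhood of $0$.

Clearly $g\in\mathcal T_0(0)$. If $g\in\mathcal T_{\ell'}(0)$ with $\ell'<\ell$, then $z\in\mathcal T_{\ell'}(\beta')\subset\mathcal T_{\ell'+\beta'}(0)$. It follows that $g\in\mathcal T_{\min(\ell,\ell'+\beta')}(0)$. After finitely many steps we arrive at $g\in\mathcal T_\ell(0)$ and $z\in\mathcal T_\ell(\beta')$.

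Therefore $g\equiv_{\beta'}(B_1^\tau,C_1^\tau)\mu$, and (3.2) yields

$$x\equiv_\vartheta B_1^\tau I_+\mu,\qquad p\equiv_\vartheta C_1^\tau I_-\mu .$$

In case (S1), (3.3) now gives $\sigma\equiv_\vartheta\gamma(\tau)A\mu$.

In case (S2) we have $p\in\mathcal T_\ell(\vartheta)$. If the term $C_2|\sigma|$ is present, then $\ell=0$ and $|\sigma(t)-\sigma(\tau)|\le c|t-\tau|^\vartheta$, so that $|\sigma|$ may be frozen at $\tau$. By (3.3), $g_2\equiv_\vartheta\gamma(\tau)I_+\mu$. Another application of (3.2) gives $\sigma\equiv_{\beta'+\vartheta}\gamma(\tau)A\mu$.

In both cases there is thus $\theta\in(2s,2)$ with

$$\sigma\equiv_\theta\gamma(\tau)A\mu . \tag{3.6}$$

Since $(\gamma-\gamma(\tau))\mu\in\mathcal T_\ell(\beta')$, the single function $e=\sigma-A(\gamma\mu)$ belongs to $\mathcal T_\ell(\theta)$.

Put $e_0=\chi(e-q_0)=O(|t|^{\ell+\theta})$. By (3.4) it remains to examine

$$(-\Delta)^se_0(\tau)=c\ \mathrm{p.v.}\!\int\frac{e_0(\tau)-e_0(t)}{|\tau-t|^{1+2s}}\,dt .$$

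Let $\rho=|\tau|$. On $|t|\le2\rho$ we have $|q_\tau-q_0|\le c\rho^{\ell+\theta}$, hence $|(q_\tau-q_0)''|\le c\rho^{\ell+\theta-2}$. Consequently

$$|e_0(\tau+h)+e_0(\tau-h)-2e_0(\tau)|\le c\rho^\ell h^\theta\qquad(0<h\le\rho).$$

The range $|t|\le2\rho$ therefore contributes $O(\rho^{\ell+\theta-2s})$, and so does the term $e_0(\tau)$ on $|t|>2\rho$. In the remaining integral we expand $|\tau-t|^{-1-2s}$ in powers of $\tau$, as in the proof of Lemma 7.1. This gives a polynomial plus $O(\rho^{\ell+\eta})$ for every $\eta<\theta-2s$. □

## 4. Zeros of finite order

Let $L=-c\operatorname{div}(|y|^{1-2s}\nabla\,\cdot\,)$ in the $(t,y)$-plane, and let $D_\rho$ be the disc of radius $\rho$ about $0$. All functions $U(t,y)$ below are continuous, even in $y$, and of locally finite weighted energy. We call $U(\cdot,0)$ the *trace* of $U$, and we say that $U$ has *flux* $F$ if $LU=F\delta_{y=0}$. The constant is chosen so that the extension of $v$ due to CAFFARELLI and SILVESTRE [6] has flux $(-\Delta)^sv$.

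The operator $L$ obeys the maximum principle. Functions with zero flux are smooth, and they vanish if their trace does. We need the functions

$$Y=c|y|^{2s}\ \ (\text{flux }-1),\qquad Q=t^2-\frac{y^2}{2-2s}\ \ (\text{flux }0).$$

The fundamental solution is $E=c(t^2+y^2)^{s-1/2}/(1-2s)$, or $E=-c\log(t^2+y^2)$ if $s=1/2$. The kernels $(E(\cdot,0)-E(\cdot,y))/Y(y)$ form an approximate identity. Hence, for bounded flux,

$$\lim_{y\to0}\frac{U(t,0)-U(t,y)}{Y(y)}=F(t) \tag{4.1}$$

almost everywhere, and locally uniformly on intervals where $F$ is continuous.

Every polynomial is the flux of $|y|^{2s}$ times a polynomial. Subtracting such a function from the extension of $\chi\sigma$, we obtain from Lemma 3.1 a function $U$ near the origin with

$$\text{trace }\sigma,\qquad\text{flux }c_0\gamma\mu+f,\qquad f=O(|t|^{\ell+\eta}). \tag{4.2}$$

We say that $V$ solves the *thin obstacle problem* (O) if its trace $v$ is nonnegative and its flux is a nonnegative measure carried by $\{v=0\}$. Put

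$$h(V,\rho)^2=\rho^{2s-2}\int_{\partial D_\rho}|y|^{1-2s}V^2 .$$

We use the following known facts (see [5], [11], [14]).

- **(O1)** In a disc, the energy minimizer with given boundary values and nonnegative trace solves (O).
- **(O2)** For solutions in $D_1$, a Hölder norm on $D_{1/2}$ is bounded by $c\,h(V,1)$. Locally uniform limits of solutions are solutions.
- **(O3)** For a solution $V\ne0$, $\log h(V,\rho)$ is a nondecreasing convex function of $\log\rho$ (Almgren's formula). If it is affine with slope $\kappa$, then $V$ is homogeneous of degree $\kappa$.

The next two lemmas are also known in substance; cf. [11] for the second. We prove the versions needed here.

**Lemma 4.1** *(a) If $U$ has nonnegative trace and bounded flux $F$ in $D_1$, then $F\le c\sup_{D_1}|U|$ at almost every zero of the trace in $(-1/2,1/2)$.*

*(b) Let $U_n\to V$ uniformly in a neighbourhood of a compact segment $J$ of the $t$-axis, and let $V\le-\varepsilon Y$ there, with $\varepsilon>0$. Suppose that the flux of $U_n$ is at most $o(1)$ where its trace is positive. Then $U_n\le0$ on $J$ for large $n$.*

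*Proof.* (a) Let $t_1$ be such a zero and $m=\sup|U|$. Choose $c$ so that $Q+cY\ge t^2+y^2$ for $|y|\le1$. The maximum principle in the upper half-disc of radius $1/2$ about $t_1$ gives $U\ge-4m(Q(t-t_1,y)+cY)$. Now apply (4.1).

(b) For $t_1\in J$ put $\Phi=Q(t-t_1,y)-\varepsilon Y/2$. On a circle of small fixed radius $\rho$ about $t_1$ we have $\Phi\ge V+\rho^2$, hence $\Phi>U_n$ for large $n$. On the set $\{U_n>\Phi\}$ the trace of $U_n$ is positive, so that $L(U_n-\Phi)\le0$. This set therefore does not meet the disc, and $U_n(t_1,0)\le\Phi(t_1,0)=0$. □

**Lemma 4.2** *Let $V\ne0$ solve (O) in the plane, be homogeneous of degree $\kappa>0$, and have locally bounded flux. Write its trace and flux on $\pm t>0$ as $v_\pm|t|^\kappa$ and $F_\pm|t|^{\kappa-2s}$. Up to reflection, one of the following holds:*

1. *$v_+>0$ and $v_->0$;*
2. *$v_+>0=v_-$, $F_->0$, and $\kappa-s$ is an odd positive integer;*
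3. *$v_\pm=0$, $F_+=F_->0$, and $\kappa-2s$ is an even nonnegative integer.*

*Proof.* Fourier transformation in $t$ gives $\hat F=|\xi|^{2s}\hat v$ for $\xi\ne0$. For $\xi>0$ this reads

$$v_+-v_-e^{i\pi\kappa}=c\,\big(F_+e^{i\pi s}-F_-e^{i\pi(\kappa-s)}\big).$$

The four coefficients are nonnegative, they do not all vanish, and $v_\pm F_\pm=0$. The three cases follow. □

**Lemma 4.3** *Assume (S). If $0$ is not an isolated zero of $\sigma$, then $\sigma\ge0$ near $0$ or $\sigma\le0$ near $0$.*

*Proof.* Let $\sigma(\rho_n)=0$ with $\rho_n\downarrow0$; zeros on the left are treated alike. Take $U$ from (4.2) with $\ell=0$ and $\mu=u$, and divide it by $c_0\gamma(0)$. Its flux is then $F=u+o(1)$ as $t\to0$. We cut $F$ off outside a small interval, so that $U-E*F$ is smooth near the origin.

The kernel

$$E_1(t,y;\zeta)=E(t-\zeta,y)-1_{|\zeta|>1}\big(E(-\zeta,0)+tE_t(-\zeta,0)\big)$$

is $O(|\zeta|^{2s-3})$ for large $|\zeta|$, hence integrable in $\zeta$. Since $2s<2$,

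$$U_n:=\rho_n^{-2s}U(\rho_n\,\cdot)=\int E_1(\cdot\,;\zeta)F(\rho_n\zeta)\,d\zeta+a_n+a_n't+o(1)$$

locally uniformly. The numbers $a_n,a_n'$ are bounded, because the trace of $U_n$ vanishes at $0$ and $1$. Along a subsequence, $u(\rho_n\cdot)$ converges weakly$^\star$ to some $u_\infty$, and

$$U_n\to V=\int E_1u_\infty\,d\zeta+a+a't$$

locally uniformly. Let $v$ be the trace of $V$. Then $|u_\infty|\le1$, and $u_\infty=-\operatorname{sgn}v$ where $v\ne0$.

The function $\int E_1(t,0;\zeta)\,d\zeta$ is affine, since its second differences vanish. Moreover $E_{tt}(\cdot,0)>0$ away from $0$. On $\{v>0\}$ we thus find

$$v''(t)=\int E_{tt}(t-\zeta,0)\,(1+u_\infty(\zeta))\,d\zeta\ge0 .$$

In the same way $v''\le0$ on $\{v<0\}$. Hence $\{v\ne0\}$ has no bounded component. It follows that $v=0$ on $[0,1]$ and that $v$ has one sign near $0$, say $v\ge0$.

Then $W=V-Y$ solves (O) near the origin. If $W\neq0$, let $\kappa$ be the limit of the slope in (O3) as $\rho\to0$. By (O2) and (O3), a subsequence of $W(\rho\,\cdot)/h(W,\rho)$ converges to a nonzero solution which is homogeneous of degree $\kappa$. Its trace vanishes for $t\ge0$, and its flux is locally bounded by Lemma 4.1(a). By Lemma 4.2, either $\kappa>2s$, or $\kappa=2s$ and the limit is a multiple of $Y$.

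Since $h(W,\rho)\le c\rho^\kappa$, in all cases a subsequence of $\rho^{-2s}V(\rho\,\cdot)$ tends to $-\bar uY$ with a constant $\bar u$. A diagonal argument gives $\tilde\rho_n\to0$ such that $\tilde U_n=\tilde\rho_n^{-2s}U(\tilde\rho_n\cdot)\to-\bar uY$.

If $\bar u>-1$, Lemma 4.1(b) applies to $\tilde U_n-Y$ and $J=[-1,1]$. It shows that $\sigma\le0$ near $0$. If $\bar u<1$, it applies to $-\tilde U_n-Y$ and shows that $\sigma\ge0$ near $0$. □

**Lemma 4.4** *Assume (S), let $\sigma\ge0$ near $0$, and put $\mu=u+1$. Then one of the following holds.*

*(i) $\sigma$ and $\mu$ are $O(|t|^N)$ for every $N$.*

*(ii) On each side of $0$, and close to $0$, $\sigma$ is either positive throughout or zero throughout. If it is positive on exactly one side, then $\|\mu\|_{L_\infty(-\rho,\rho)}=\rho^{\,n-s+o(1)}$ as $\rho\to0$, with an odd positive integer $n$.*

*Proof.* Suppose that $\mu=O(|t|^\ell)$, which is true for $\ell=0$. Take $U$ from (4.2) and put $\kappa_0=\ell+2s$ and $h_j=h(U,2^{-j})$. For $\rho=2^{-j}$ let $V_j$ solve (O) in $D_\rho$ with the boundary values of $U$.

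Put $W=\|f\|_{L_\infty(-\rho,\rho)}\,(Y(\rho)-Y)\ge0$. On $\{U>V_j+W\}$ the trace of $U$ is positive, so that $\mu=0$ and $L(U-V_j-W)\le0$. On $\{V_j>U+W\}$ the trace of $V_j$ is positive, and $L(V_j-U-W)\le0$. Both sets are therefore empty, and

$$|U-V_j|\le c\,2^{-j(\kappa_0+\eta)}\quad\text{in }D_\rho. \tag{4.3}$$

*First case: $h_j2^{j(\kappa_0+\eta/2)}$ is bounded.* By (O2) and (4.3), $\sup_{D_\rho}|U|\le c\rho^{\kappa_0+\eta/2}$. This bounds $\sigma$, and Lemma 4.1(a) gives $\mu=O(|t|^{\ell+\eta/2})$. We start again with $\ell+\eta/2$. If this case occurs at every step, (i) holds.

*Second case: the sequence is unbounded.* Put $\varepsilon_j=c\,2^{-j(\kappa_0+\eta)}$. By (O3) and (4.3),

$$h_{j+1}\le h_j+\varepsilon_j,\qquad (h_{j+1}-\varepsilon_j)_+^2\le h_j(h_{j+2}+\varepsilon_j).$$

Whenever $\varepsilon_j\le h_{j+1}/2$, the ratios $d_j=h_{j+1}/h_j$ thus satisfy

$$d_j\le2,\qquad d_{j+1}\ge d_j-5\varepsilon_j/h_{j+1}. \tag{4.4}$$

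There are arbitrarily large $j_0$ with $h_{j_0+1}\ge2^{-(j_0+1)(\kappa_0+\eta/2)}$ and $d_{j_0}\ge2^{-(\kappa_0+\eta/2)}$. If $j_0$ is large enough, induction with (4.4) gives, for all $j\ge j_0$,

$$d_j\ge2^{-(\kappa_0+3\eta/4)},\qquad \varepsilon_j/h_{j+1}\le c\,2^{-j\eta/4}.$$

By (4.4) again, $d_j$ converges to a positive limit $2^{-\kappa}$.

By (O2) and (4.3), every subsequence of $U(2^{-j}\cdot)/h_j$ has a further subsequence converging locally uniformly to a solution $V$ of (O) in the plane. We have $h(V,2^m)=2^{m\kappa}$ for all integers $m$. By (O3), $V$ is homogeneous of degree $\kappa$, and $\kappa>0$ because $V(0)=0$. The rescaled fluxes are locally bounded by Lemma 4.1(a), so Lemma 4.2 applies.

If $v_+>0$, then along this subsequence $\sigma$ is eventually positive on $[2^{-j-1},2^{-j+1}]$. Otherwise $F_+>0$, and (4.1) with Lemma 4.1(b) shows that $\sigma$ eventually vanishes on that interval. Hence one of these alternatives holds for every large $j$. As consecutive intervals overlap, it is always the same one. The left side is treated in the same way.

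If $\sigma$ is positive on exactly one side, all limits are of type 2. Lemma 4.1(a) and the weak convergence of the fluxes show that $\|\mu\|_{L_\infty(-2^{-j},2^{-j})}$ is comparable to $2^{2sj}h_j=2^{-j(\kappa-2s+o(1))}$. We take $n=\kappa-s$. □

## 5. Zeros of infinite order

Throughout this section we are in case (i) of Lemma 4.4. Near $0$,

$$g=G(t,z)+(B_1,C_1)\mu$$

with an analytic function $G$. We extend $g$ by zero and $z$ by convolution to bounded functions on $\mathbb R$. By Lemma 3.1, $z$ has an asymptotic expansion $\sum z_jt^j$ at $0$, of which nothing further is known so far.

For an integer $N\ge10/\beta$ and $0<r\le1/2$ we put

$$z^N=\sum_{j<N}z_jt^j,\qquad R=z-z^N,\qquad \delta=r^{\beta/2}+\sum_{1\le j<N}|z_j|r^j,\qquad M(a)=\int_{-r}^r\mu\,|t/r|^{-a}dt .$$

The pair $(N,r)$ is *admissible* if $\delta\le\delta_0$ and $M(N)\le1$. The small number $\delta_0$ and all constants below are independent of $N$ and $r$. We write $q=1+\beta$ and regard $D_r$ as a disc in the complex $t$-plane.

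**Lemma 5.1** *If $(N,r)$ is admissible, then*

$$\int_{-r}^r|R|\,|t/r|^{-N}dt+\int_{-r}^r|R|^2\,|t/r|^{-qN}dt\le cN^2 .$$

*Proof.* Let $g^\flat=g-G(\cdot,z^N)$ on $(-r,r)$ and $g^\flat=0$ elsewhere. Then $|g^\flat|\le c(|R|+\mu)$.

By Lemma 7.2(b), the contribution of $g-g^\flat$ to $z$ is holomorphic in $D_r$ and bounded by $c$. By the Schwarz lemma its Taylor remainder of order $N$ is at most $cN|t/r|^N$. To the contribution of $g^\flat$ we apply Lemma 7.2(a). With $\omega=|t/r|^{-N}$ this yields

$$\omega(t)|R(t)|\le cN+c\int_{-r}^r|t-\zeta|^{\beta-1}\,\omega\,(|R|+\mu)\,d\zeta .$$

The function $\omega R$ is bounded, and $|t|^{\beta-1}$ is locally in $L_q$. By Young's inequality,

$$\|\omega R\|_q\le cN+cr^\beta\|\omega R\|_q+cM(N).$$

For small $\delta_0$ we get $\|\omega R\|_q\le cN$. The assertion follows, since $|R|\le c$ and $1<q<2$. □

We next introduce test functions. For $a\in\mathbb R$ let $X_a$ consist of the functions $\psi$ which are holomorphic in the upper half-plane, continuous on its closure except at $0$, and satisfy

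$$\|\psi\|_a=\sup|t/r|^a|\psi(t)|<\infty .$$

If $f$ is bounded and has an asymptotic power series at $0$, we put

$$\langle\psi,f\rangle=\lim_{y\downarrow0}\int_{-r}^r\psi(t+iy)f(t)\,dt .$$

Let $\Phi$ be holomorphic in $D_r$ and continuous on its closure, and let $|t|^{-a}(f-\Phi)$ be integrable. Then

$$\langle\psi,f\rangle=\int_{S_r}\psi\Phi\,dt+\int_{-r}^r\psi\,(f-\Phi)\,dt, \tag{5.1}$$

where $S_r$ is the upper semicircle from $-r$ to $r$. In particular the limit exists. The first term in (5.1) is at most $\pi r\|\psi\|_a\sup|\Phi|$, however large $a$ is.

On test functions, $K,K^\star,I_\pm$ denote the convolutions over the whole line. They are estimated in Lemma 7.3. Let $a\ge4$ and $\|\psi\|_a\le1$. Fubini's theorem and the boundedness of $g$ and $z$ on $|t|>r$ give

$$\langle\psi,x\rangle=\langle K^\star\psi,g_1\rangle+O(1),\qquad\langle\psi,p\rangle=\langle K\psi,g_2\rangle+O(1). \tag{5.2}$$

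**Lemma 5.2** *Let $(N,r)$ be admissible and $N'=\lceil(1+\beta/2)N\rceil$. Then*

$$\int_{-r}^r\sigma|t/r|^{-N}dt\le cN^2,\qquad M(N')\le cN^4r^{-2},\qquad |z_j|r^j\le cN^4r^{-3}\quad(j<N').$$

*Proof.* Put $\varepsilon=(r/N)^\beta\le\delta$ and

$$Z(a)=\sup\{|\langle\psi,z\rangle|:\ \psi\in X_{a'},\ \|\psi\|_{a'}\le1,\ a'\le a\}.$$

By (5.1), $Z(a)$ is finite, and Lemma 5.1 gives $Z(N)\le cN^2$.

*Step 1: linearization.* Let $F$ be one of the analytic functions in (S). We write

$$F(t,z)=\big[F(t,z^N)-F_z(t,z^N)z^N\big]+F_z(t,z^N)z+O(|R|^2).$$

The bracket is holomorphic and bounded in $D_r$. By the method of majorants,

$$F_z(t,z^N)=F_z^0+\sum_{j\ge1}F_j\,(t/r)^j,\qquad\sum_{j\geq1}|F_j|\le c\delta,$$

where $F_z^0=F_z(0,z_0)$. Multiplication by $(t/r)^j$ maps $X_a$ isometrically into $X_{a-j}$. For $a\le qN$ and $\|\psi\|_a\le1$, (5.1) and Lemma 5.1 therefore imply

$$\langle\psi,F(\cdot,z)\rangle=F_z^0\langle\psi,z\rangle+O(\delta Z(a)+N^2). \tag{5.3}$$

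*Step 2: the two integral equations.* Let $N\le a\le qN$ and $\|\psi\|_a\le1$. By Lemma 7.3, $\|I_\pm\psi\|_{a-\beta}\le c\varepsilon$. The contributions of $k_1$ have norm at most $crN^{-1/2}\le c\delta\varepsilon$ in $X_{a-1}$; recall that they occur only if $\beta\le1/2$.

The oscillation of $B_1$ and $C_1$ on $(-r,r)$ is $O(\delta)$. Hence (5.2) and (5.3) give

$$\langle\psi,z\rangle=\big(B_1^0\langle I_-\psi,\mu\rangle,\ C_1^0\langle I_+\psi,\mu\rangle\big)+O\big(\delta\varepsilon M(a-\beta)+\varepsilon Z(a)+N^2\big).$$

We take the supremum and absorb $\varepsilon Z(a)$. The result is

$$Z(a)\le c\varepsilon M(a-\beta)+cN^2, \tag{5.4}$$

$$\langle\psi,z\rangle=\big(B_1^0\langle I_-\psi,\mu\rangle,\ C_1^0\langle I_+\psi,\mu\rangle\big)+O\big(\delta\varepsilon M(a-\beta)+N^2\big). \tag{5.5}$$

*Step 3: the switching function.* For $N+1\le a\le qN$ and $\|\psi\|_a\le1$ we claim that

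$$\langle\psi,\sigma\rangle-\gamma(0)\langle A\psi,\mu\rangle=O\big(\delta(r/N)^{2s}M(a-2s)+N^2\big). \tag{5.6}$$

In case (S1) this follows from (5.3) with $F=\Sigma$, together with (5.4) and (5.5). In case (S2), (5.2) and (5.3) give

$$\langle\psi,\sigma\rangle=\langle K\psi,C_0(\cdot,z)\rangle+O(1)=C_{0,z}^0\langle I_+\psi,z\rangle+O\big(\delta\varepsilon Z(a-\beta)+N^2\big).$$

We apply (5.4) with $a-\beta$, and (5.5) to $I_+\psi$. Since $C_1=0$, this proves (5.6).

*Step 4: positivity.* Choose $a\in(qN-2,qN]$ such that $a-s$ is an odd integer, and take $\psi=(t/r)^{-a}$. By (7.2),

$$A\psi=c_a\,r^{2s}e^{-i\pi s}(t/r)^{2s-a},$$

where $c_a>0$ is comparable to $N^{-2s}$. On the real axis the arguments of $\psi$ and $-A\psi$ are as follows:

| | $t>0$ | $t<0$ |
|---|---|---|
| $\psi$ | $0$ | $\pi(1-s)$ |
| $-A\psi$ | $\pi(1-s)$ | $0$ |

The functions $\sigma$ and $\mu$ are nonnegative and flat, so the pairings in (5.6) are ordinary integrals. We multiply (5.6) by $e^{-i\pi(1-s)/2}$ and take real parts. All four contributions acquire the positive factor $\sin(\pi s/2)$. For small $\delta_0$ the first error term is absorbed, and

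$$\int_{-r}^r\sigma|t/r|^{-a}dt+(r/N)^{2s}M(a-2s)\le cN^2 .$$

Since $N'\le a-2s$, the first two assertions follow. By (5.4), $Z(N')\le cN^4r^{-2}$. Finally, (5.1) gives $\operatorname{Im}\langle(t/r)^{-j-1},z\rangle=-\pi r^{j+1}z_j$, which implies the third assertion. □

The order has increased by a fixed factor, at the price of powers of $N$ and $1/r$. This loss can be paid for by a slight reduction of the radius.

**Theorem 5.3** *Assume (S), and let $\sigma\ge0$ near $0$. If $\sigma$ and $u+1$ vanish to infinite order at $0$, then both vanish in a neighbourhood of $0$.*

*Proof.* Fix a large $N_1$. Then choose $r_1$ so small that $(N_1,r_1)$ is admissible with $\delta\le\delta_0/2$. Define

$$N_{m+1}=N_m',\qquad (r_{m+1}/r_m)^{N_m}=r_m^3N_m^{-7}.$$

Suppose that $(N_m,r_m)$ is admissible. By Lemma 5.2,

$$\sum_{N_m\le j<N_{m+1}}|z_j|r_{m+1}^j\le cN_m^{-2},\qquad\int_{-r_{m+1}}^{r_{m+1}}\mu\,|t/r_{m+1}|^{-N_{m+1}}dt\le cN_m^{-3}.$$

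The $N_m$ grow geometrically. If $N_1$ was chosen large enough, induction therefore shows that all pairs are admissible. Moreover,

$$\log\frac1{r_{m+1}}=\Big(1+\frac3{N_m}\Big)\log\frac1{r_m}+\frac{7\log N_m}{N_m},$$

so that $r_m$ decreases to some $r_\infty>0$. For $\rho<r_\infty$ we conclude that

$$\int_{-\rho}^\rho(\sigma+\mu)\,dt\le cN_m^2(\rho/r_\infty)^{N_m}\to0 .\qquad □$$

## 6. Structure of optimal controls

We first collect the local results.

**Theorem 6.1** *Assume (S). Then $\operatorname{sgn}\sigma$ is constant on $(t_0-\rho,t_0)$ and on $(t_0,t_0+\rho)$ for some $\rho>0$. Moreover:*

*(a) If $\sigma$ vanishes on exactly one of these intervals, and $\bar u=\pm1$ is the value of $u$ on the other, then*

$$\|u-\bar u\|_{L_\infty(t_0-\rho,t_0+\rho)}=\rho^{\,n-s+o(1)}\qquad(\rho\to0) \tag{6.1}$$

*with an odd positive integer $n$.*

*(b) Opposite nonzero signs are possible only if $s>1/2$. In all other cases $u$ has an essential limit at $t_0$.*

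*Proof.* Let $t_0=0$. The first assertion is trivial for an isolated zero. Otherwise we may suppose $\sigma\ge0$ by Lemma 4.3. The first assertion and (a) then follow from Lemma 4.4 and Theorem 5.3.

Suppose that the signs are opposite, say $u=-\operatorname{sgn}t$ near $0$. Then $(Au)'=-2c_0E(\cdot,0)$ up to a smooth function. By (3.6) with $\tau=0$ and $\ell=0$,

$$\sigma(t)=-2c_0\gamma(0)\int_0^tE(\zeta,0)\,d\zeta+O(|t|+|t|^\theta),\qquad\theta>2s .$$

If $s\le1/2$, the integral dominates, and $\sigma(t)<0$ for small $t>0$. This contradicts $u=-1$ there.

If $\sigma=0$ near $0$, then $(-\Delta)^s(\chi\sigma)$ is smooth near $0$, and (3.5) with $\ell=0$ shows that $u$ has an essential limit. The remaining cases are obvious or covered by (a). □

The main result is an immediate consequence.

**Theorem 6.2** *Assume (A1)–(A3) with $\lambda=0$. Let $u$ be stationary for (P), and let the strict Kelley condition hold at every zero of $H_u$ in $(0,T)$. Then:*

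1. *Every compact subinterval of $(0,T)$ is divided by finitely many points into bang and singular arcs.*
2. *At a junction of a bang arc with a singular arc, $u$ is continuous and satisfies (6.1).*
3. *The only discontinuities of $u$ in $(0,T)$ are direct switches between $-1$ and $1$. They can occur only under (K2) with $\beta>1/2$.*

Here continuity refers to a suitable representative of $u$. For ordinary differential equations, by contrast, the control typically jumps on entering a singular arc of first order (MCDANELL and POWERS [18]).

**Corollary 6.3** *Assume (A1)–(A3) with $\varphi=(x-x_d(t))^2$, and let $b_2$ have no zeros. Then the conclusions of Theorem 6.2 hold, with $s=\beta$, for every stationary control. For the parabolic problem (2.3), for instance with $b=u-x^4$, every stationary control is continuous on $(0,T)$.*

*Proof.* At a zero of $H_u=pb_2$ we have $p=0$. Hence (K2) holds with $\varphi_0=0$. □

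Now let $\lambda>0$, and add to (P) the constraint $x(t)\le\bar x(t)$, where $\bar x$ is continuous on $[0,T]$ and analytic on $(0,T)$. The first order conditions in qualified form (cf. [19]) are

$$p=K^\star(H_x+\nu),\qquad u=P_{[-1,1]}\Big(-\frac{\varphi_2+pb_2}{2\lambda}\Big). \tag{6.2}$$

Here $P_{[-1,1]}$ is the projection, $p\in L_1(0,T)$, and $\nu$ is a finite nonnegative measure carried by the contact set $\{x=\bar x\}$.

**Theorem 6.4** *Assume (A1)–(A3) with $\lambda>0$, and let a feasible pair satisfy (6.2). At each contact point $t_0\in(0,T)$ suppose that $b_2(t_0,x(t_0))\ne0$ and that $|u|<1$ a.e. near $t_0$. Then the contact set meets every compact subinterval of $(0,T)$ in finitely many intervals and points. On $(0,T)$ the measure $\nu$ has a continuous density. At each end of a contact interval in $(0,T)$ this density vanishes, in the sense of (6.1), with an order $n-\beta$, where $n$ is an odd positive integer.*

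*Proof.* By Lemma 7.4, $\nu$ has a bounded density on an interval $J$ about a contact point $t_0$. We take $J$ so small that $p$ is bounded on it. Put $\hat p=K^\star(1_J(H_x+\nu))$. Then $p-\hat p$ is analytic near $t_0$.

The projection in (6.2) is inactive near $t_0$. Hence $b$ and $H_x$ are analytic functions of $(t,x,\hat p)$ there, and $\partial b/\partial\hat p=-b_2^2/(2\lambda)$.

We reverse time and take $(\hat p,-x)$ as the new pair $z$, with $\sigma=\bar x-x$. We write the density as $m(1+\tilde u)$ with a large constant $m$, and regard $\tilde u$ as the control. The resulting system is of type (S2), with $\gamma=mb_2^2/(2\lambda)>0$ and $\sigma\ge0$. Theorem 6.1 gives all assertions. □

**Remark:** The theorems do not exclude accumulation of junctions at $0$ or $T$, and they give no explicit bound for their number. In Corollary 6.3 the total number is finite if $p(0)\ne0$ and $x(T)\ne x_d(T)$. Indeed, $p$ then has no zeros near $0$, and near $T$ it behaves like a nonzero multiple of $(T-t)^\beta$. ◇

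## 7. Appendix

**Lemma 7.1** *Let $0<m\le1$, and let a kernel $\mathsf k$ satisfy $|\mathsf k^{(j)}(t)|\le c_j|t|^{m-1-j}$ for $0<|t|\le T$ and all $j$. Then convolution with $\mathsf k$ on the time interval maps $\mathcal T_\ell(\theta)$ into $\mathcal T_\ell(\theta+m')$ for $0<m'<m$. If a nonnegative measure satisfies $\nu(J)\le c|J|^{1-a}$ for all intervals $J$, and $0\le a<m'<m$, then $\mathsf k*\nu\in\mathcal T_0(m'-a)$.*

*Proof.* A smoothly cut off polynomial, and any part of $f_\tau$ supported away from $0$, produce smooth functions near $0$. The rest splits into two parts, bounded by $c|\tau|^\ell|t-\tau|^\theta$ and $c|t-\tau|^{\ell+\theta}$. After translation it thus suffices to treat $\tau=0$ and $|f(\zeta)|\le|\zeta|^\theta$.

The range $|\zeta|\le2|t|$ contributes $O(|t|^{\theta+m})$ to $(\mathsf k*f)(t)$. For $|\zeta|>2|t|$ we replace $\mathsf k(t-\zeta)$ by its Taylor terms in $t$ of degree less than $\theta+m$. The integrated error is $O(|t|^{\theta+m}\log(1/|t|))$. Extending the coefficient integrals to all $\zeta$ changes the result by $O(|t|^{\theta+m})$.

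For measures the same computation applies with $\theta=-a$, after a dyadic decomposition. □

**Lemma 7.2** *Extend $k$ by zero to negative arguments.*

*(a) For $N\ge1$, $\zeta\ne0$ and $0<|t-\zeta|\le1$, with $c$ independent of $N$,*

$$\Big|k(t-\zeta)-\sum_{j<N}\frac{k^{(j)}(-\zeta)}{j!}\,t^j\Big|\le c\,|t/\zeta|^N|t-\zeta|^{\beta-1}.$$

*(b) Let $|f|\le1$ on the time interval. Suppose that on $(-r,r)$ it agrees with a function which is holomorphic and bounded by $1$ in $D_r$. Then $Kf$ and $K^\star f$ extend holomorphically to $D_r$, with a bound independent of $r$.*

*Proof.* (a) Let $t\neq0$. For $a\ne0$ let $f_a(\xi)=|a|e^{-a\xi}1_{a\xi>0}$. These are log-concave probability densities, and

$$t\,f_{t-\zeta}*f_{-\zeta}=\zeta f_{t-\zeta}+(t-\zeta)f_{-\zeta}.$$

Iterating this identity, we obtain for $\xi>0$

$$e^{-\xi(t-\zeta)}1_{t>\zeta}-1_{\zeta<0}\,e^{\xi\zeta}\sum_{j<N}\frac{(-\xi t)^j}{j!}=\frac{t^N}{\zeta^N(t-\zeta)}\,\phi(\xi),\qquad \phi=f_{t-\zeta}*f_{-\zeta}^{*N}. \tag{7.1}$$

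The function $\phi$ is again a log-concave probability density, and $\sup\phi\le|t-\zeta|$. Hence

$$\int_0^\infty\phi\,\xi^{-\beta}d\xi\le c|t-\zeta|^\beta,\qquad\int|\phi'|\,d\xi\le2|t-\zeta| .$$

For the Abel part of $k$ we integrate (7.1) against $\xi^{-\beta}$. For $k_1$ we differentiate (7.1) in $\xi$ and integrate against $-w$.

(b) We write $Kf(t)$ as the integral over $\zeta<-r$ plus the integral along the segment from $-r$ to $t$. Both are holomorphic in $D_r$, and their Abel parts are clearly bounded.

For $k_1$ we use (2.2) and the inequality $|t+r|^2\le2r\operatorname{Re}(t+r)$ on $D_r$. The segment contributes at most $cr$. For $\zeta<-r$ we have $|k_1(t-\zeta)|\le c+c\,(r/\operatorname{Re}(t-\zeta))^{1/2}$, which is uniformly integrable. The operator $K^\star$ is treated by reflection. □

**Lemma 7.3** *Let $a\ge4$ and $\|\psi\|_a\le1$. With $c$ independent of $a$ and $r$,*

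$$\|I_\pm\psi\|_{a-\beta}\le c(r/a)^\beta,\qquad\|(K-I_+)\psi\|_{a-1}+\|(K^\star-I_-)\psi\|_{a-1}\le c\,r\,a^{-1/2}.$$

*Moreover,*

$$I_-t^{-a}=\frac{\Gamma(a-\beta)}{\Gamma(a)}\,t^{\beta-a},\qquad I_+t^{-a}=e^{-i\pi\beta}I_-t^{-a}. \tag{7.2}$$

*Proof.* Rotating the ray of integration, we find

$$I_-\psi(t)=\frac{t^\beta}{\Gamma(\beta)}\int_0^\infty\zeta^{\beta-1}\psi(t(1+\zeta))\,d\zeta,\qquad I_+\psi=e^{-i\pi\beta}I_-\psi .$$

This gives the first bound and (7.2).

By reflection it remains to estimate $\Psi(t)=\int_0^\infty k_1(\zeta)\psi(t+\zeta)\,d\zeta$. Rotating the ray to $\arg\zeta=\pi/4$ and using (2.2), we see that $\Psi\in X_{a-1}$. By the Phragmén–Lindelöf principle, applied to $t^{a-1}\Psi$, it suffices to consider real $t$. Scaling preserves $\|w\|_\infty$, so we may take $r=1$ and $t=\pm1$.

At $t=1$, integration along the real axis gives the bound $c/(a-1)$. At $t=-1$,

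$$\Psi(-1)=\int_0^\infty w(\xi)J(\xi)\,d\xi,\qquad J(\xi)=\int\zeta e^{-\xi\zeta}\psi(\zeta-1)\,d\zeta .$$

Put $d=\xi-a$ and $\zeta_0=\min\{d/(2a),1/2\}\in[-1/2,1/2]$. We deform the path into the real segment from $0$ to $\zeta_0$, followed by the vertical half-line. On the segment,

$$e^{-\xi\zeta}(1-\zeta)^{-a}\le e^{-d\zeta+a\zeta^2}\le e^{-|d\zeta|/2}.$$

At height $y$ on the half-line there is the additional factor $(1+y^2/(1-\zeta_0)^2)^{-a/2}$. Therefore

$$|J(\xi)|\le c\min\{\zeta_0^2,d^{-2}\}+c\,e^{-|d\zeta_0|/2}\big(|\zeta_0|a^{-1/2}+a^{-1}\big).$$

The integral of the right-hand side over $\xi>0$ is at most $ca^{-1/2}$. □

**Lemma 7.4** *Under the assumptions of Theorem 6.4, $\nu$ has a bounded density near each contact point in $(0,T)$.*

*Proof.* We may restrict $\nu$ to smaller neighbourhoods of the contact point $0$, because the rest contributes smooth terms. Put $s=\beta$, $\beta'=7\beta/8$, $\ell=0$ and $\sigma=\bar x-x$.

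Near $0$ the function $p=-(2\lambda u+\varphi_2)/b_2$ is bounded, and

$$b=\tilde b(t,x)-d(t,x)\,p,\qquad d=b_2^2/(2\lambda)>0,$$

with analytic $\tilde b$. By (6.2) and (2.2), $I_-\nu$ is bounded near $0$. Hence $\nu(J)\le c|J|^{1-\beta}$ for intervals $J$.

We carry out the following step twice, first with $(a,\theta)=(\beta,0)$ and then with $(a,\theta)=(\beta/4,\beta/2)$. Suppose that $\nu(J)\le c|J|^{1-a}$ and $I_-\nu\in\mathcal T_0(\theta)$. By Lemma 7.1, $(K^\star-I_-)\nu\in\mathcal T_0(\theta+\beta')$; recall that this term occurs only for $\beta\le1/2$. It follows that $p$, $b$ and $H_x$ belong to $\mathcal T_0(\theta)$, and hence that $x\in\mathcal T_0(\theta+\beta')$. We obtain in turn

$$p\equiv_{\theta+\beta'}I_-\nu,\qquad b\equiv_{\theta+\beta'}-d^\tau I_-\nu,\qquad\sigma\equiv_{\theta+2\beta'}d^\tau I_+I_-\nu .$$

Near $0$, $I_+I_-\nu$ differs by a smooth function from the continuous function $v=E(\cdot,0)*\nu$. At a contact point $\tau$ we have $\sigma(\tau)=0\le\sigma$. For small $|t|$ this implies

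$$2v(\tau)-v(\tau+t)-v(\tau-t)\le c|t|^{\min(\theta+2\beta',2)} .$$

We integrate the left-hand side against the Poisson kernel $P_y(t)=cy^{2s}(t^2+y^2)^{-s-1/2}$ of [6]. The values of $t$ away from $0$ contribute $O(y^{2s})$. Since $P_y*E(\cdot,0)=E(\cdot,y)$, we get

$$y^{2s-1}\nu([\tau-y,\tau+y])\le c\int\big(E(\tau-\zeta,0)-E(\tau-\zeta,y)\big)\,d\nu(\zeta)\le c\,y^{\min(\theta+2\beta',2s)} .$$

As $\nu$ is carried by the contact set, such a bound extends to all intervals near $0$.

The first step gives $\nu(J)\le c|J|^{1-\beta/4}$, and hence $I_-\nu\in\mathcal T_0(\beta/2)$ by Lemma 7.1. The second step gives $\nu(J)\le c|J|$. □
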